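# The Batch-Size Cost of Eliminating Random Consistency while Ranking Binary Representations by Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Similarity losses such as the Pure Square Euclidean Distance (PSED) subtract their mean under label permutations, so that all non-informative representations have the same expected loss. We ask how finely any loss with this property can rank representations by classification accuracy. We consider two classes and two-valued representations, and a loss that must, in every task, prefer a representation whose accuracy is higher by $\epsilon$. The smallest possible batch size is $\Theta(\epsilon^{-1/3})$. We also determine, at the level of the exponent, how many independent batches are needed before the standard error of the comparison falls below its mean. For batches of size $\epsilon^{-\alpha}$, this number is $\exp(\epsilon^{-(1-\alpha)/2+o(1)})$ when $1/3<\alpha<1$, is $\exp(\Theta(\log^3(1/\epsilon)))$ when $1\le\alpha<2$, and is bounded when $\alpha>2$. The uncorrected distance needs only $O(\epsilon^{-4})$ batches of size two. The lower bounds assume no convexity, symmetry or normalization of the loss, and they remain valid when random consistency is only reduced to the size of the signal.

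## 1. Introduction

A representation is useful for classification when samples of one class resemble each other more than they resemble other samples. This suggests comparing the similarity matrix $\mathbf K$ of a batch with its class adjacency matrix $\boldsymbol Y\boldsymbol Y^T$ through the Square Euclidean Distance (SED),

$$d_{SED}(\mathbf K,\boldsymbol Y)=\|\mathbf K-\boldsymbol Y\boldsymbol Y^T\|_F^2 .$$

Wang et al. (2025) pointed out that SED favors some non-informative matrices over others. They attribute this to *random consistency* and remove it by subtracting the mean over uniform permutations $\pi$ of the labels:

$$d_{PSED}(\mathbf K,\boldsymbol Y)=d_{SED}(\mathbf K,\boldsymbol Y)-\mathbb E_\pi\, d_{SED}(\mathbf K,\pi\boldsymbol Y).$$

Their analysis concerns unbiasedness, heterogeneity and learnability. The heterogeneity guarantee is narrow: it compares matrices whose off-diagonal entries are rearrangements of one another. One would like a loss that keeps unbiasedness and learnability and always prefers the more accurate of two representations.

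The two goals are compatible at the level of distributions, because accuracy above the majority rate is zero for every non-informative representation. We show that they conflict for every loss computed on a finite batch. We work with two classes and two-valued representations. SED ranks correctly in this setting, so the whole cost is due to the correction. The contributions are as follows:

- We prove that $\Theta(\epsilon^{-1/3})$ samples per batch are necessary and sufficient for a corrected loss to rank all accuracy gaps of at least $\epsilon$ correctly in expectation.
- We prove that the worst-case noise-to-signal ratio of such a loss is superpolynomial in $1/\epsilon$ unless the batch size is at least $\epsilon^{-2+o(1)}$. That is nearly the size at which one batch estimates accuracy directly.
- We construct corrected losses of $(\mathbf K,\boldsymbol Y\boldsymbol Y^T)$ that attain the rates in Table 1.

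The lower bounds also apply to losses for more classes and general embeddings, since these include our setting. The matching constructions for small batches are for the binary setting only. The proofs of the theorems are given in the Appendix.

## 2. Related Work

Two lines of work are relevant: correction for chance, and scores computed from a fixed number of samples.

### 2.1. Correction for Chance

Subtracting a chance baseline is classical (Cohen, 1960; Hubert & Arabie, 1985), and Wang et al. (2020; 2025) use it as a learning principle. Gösgens et al. (2021) prove that a binary measure cannot be monotone, be a distance and have a constant baseline. Piérard et al. (2024) identify, within a two-parameter family of scores, those that tie all no-skill classifiers. These results do not address the accuracy ranking achievable at a given batch size. The link between uncorrected pairwise error and binary error is due to Bao et al. (2022), and it gives Property 1 below.

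### 2.2. Scores from Finitely Many Samples

The expectation of a statistic of $n$ samples is a polynomial of degree at most $n$ in the distribution (Halmos, 1946). The closest earlier results apply this to peer prediction. Kong (2020) gives a squared-determinant score that vanishes under independence and never increases under garbling. For binary variables it uses four samples, which is optimal (Aznag et al., 2026; Kong, 2026). Kong (2022) constructs richer polynomial scores of this kind. Aznag et al. (2026, Theorem 34) show that a nontrivial value of information has no fixed-sample unbiased estimator.

The last result concerns exact values. We require only the correct order, only for gaps of at least $\epsilon$, and only an approximately constant baseline. Under these weaker requirements we obtain both the necessary batch size and the unavoidable variance.

Our tools come from approximation theory. Degree lower bounds through Markov's inequality are standard (Nisan & Szegedy, 1994). Geometrically spaced nodes go back to Newman (1964), and the connection between Cauchy matrices and rational approximation is developed by Beckermann & Townsend (2017).

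## 3. Definitions and Analytic Form

A *task* is a distribution of $(X,Y)$ with $Y\in\{\pm1\}$. A *representation* is a measurable map $h$ with $Z=h(X)\in\{\pm1\}$, and its similarity matrix is $\mathbf K_{ij}=\mathbb I(z_i=z_j)$. It is *non-informative* if $Z$ and $Y$ are independent. Write

$$a=\mathbb EZ,\qquad b=\mathbb EY,\qquad c=\mathbb E[ZY].$$

The accuracy of the best classification layer on top of $h$ is

$$\mathrm{acc}(h)=\sum_z\max_y\mathbb P(z,y)=\frac12+\frac{|b+c|+|b-c|}4=\frac{1+\max(|b|,|c|)}2. \tag{1}$$

**Definition 3.1.** A *loss with batch size $n$* is any real function $\ell(\mathbf z,\mathbf y)$ on $\{\pm1\}^n\times\{\pm1\}^n$. It is *pure* if $\mathbb E_\pi\ell(\mathbf z,\pi\mathbf y)=0$ for all $\mathbf z,\mathbf y$.

The pure losses are exactly those obtained by subtracting the permutation mean from an arbitrary loss. We compare two representations on the same i.i.d. batch through

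$$D_{h,h'}=\ell(h'(\mathbf x),\mathbf y)-\ell(h(\mathbf x),\mathbf y).$$

We call $(h,h')$ an *$\epsilon$-pair* if $\mathrm{acc}(h)\ge\mathrm{acc}(h')+\epsilon$.

**Definition 3.2.** A loss is *$\epsilon$-heterogeneous* if $\mathbb ED_{h,h'}>0$ for every $\epsilon$-pair in every task. Its *batch complexity* is

$$T_\epsilon(\ell)=\sup\frac{\mathbb ED_{h,h'}^2}{(\mathbb ED_{h,h'})^2},$$

where the supremum is over all tasks and $\epsilon$-pairs. For other losses, $T_\epsilon(\ell)=\infty$. Let $T(n,\epsilon)$ be the infimum of $T_\epsilon(\ell)$ over pure losses with batch size $n$.

The average of $D_{h,h'}$ over $t$ independent batches has standard error at most its mean, for all $\epsilon$-pairs, exactly when $t\ge T_\epsilon(\ell)-1$. Rescaling the loss does not change $T_\epsilon$.

The lower bounds need less than purity.

**Definition 3.3.** An $\epsilon$-heterogeneous loss is *nearly unbiased* if, in each task, $|\mathbb ED_{g,g'}|\le\mathbb ED_{h,h'}$ for all non-informative $g,g'$ and all $\epsilon$-pairs $(h,h')$.

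In words, random consistency never outweighs a real gain of $\epsilon$. A pure loss has expectation zero on non-informative representations. Hence every pure $\epsilon$-heterogeneous loss is nearly unbiased.

## 4. Properties Analysis

We first examine SED and PSED under these definitions.

**Property 1. (Ranking by SED)** For every $n\ge2$, $T_\epsilon(d_{SED})\le\epsilon^{-4}/4$.

Indeed, $d_{SED}=\frac12\sum_{i\ne j}(1-z_iz_jy_iy_j)$ lies in $[0,n(n-1)]$ and has mean $\binom n2(1-c^2)$. By (1), the better member of an $\epsilon$-pair has $c^2$ larger by at least $4\epsilon^2$.

All our hard instances come from one family of noiseless tasks. For $0<p\le1/2$, let $X$ be uniform on $[0,1]$, and let $Y=+1$ exactly when $X\le p$. For $0\le u\le p$ and $0\le v\le1-p$, let $h_{u,v}=+1$ exactly on $(p-u,p+v]$. The joint table of $(Z,Y)$ is

$$P_{u,v}=(u,\ v,\ p-u,\ 1-p-v). \tag{2}$$

If $u\ge v$, then $\mathrm{acc}(h_{u,v})=1-p+u-v$. The representation is non-informative when $(1-p)u=pv$.

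**Property 2. (Misranking by PSED)** For $p=1/3$ and every $n\ge3$, the expected PSED prefers $h_{1/3,1/3}$, of accuracy $2/3$, to $h_{1/30,0}$, of accuracy $0.7$.

Counting the overlaps of two index pairs gives

$$\mathbb E\,d_{PSED}=-\frac{n-2}2\,(c-ab)\big((n+1)c+(n-3)ab\big).$$

The product of the last two factors is $(200n+600)/2025$ for the first representation and $(128n-96)/2025$ for the second.

## 5. Learnability of Pure Losses

Below, $\kappa,C,\epsilon_0$ denote positive absolute constants, and $\log_+x=\max(0,\log x)$.

### 5.1. Lower Bound

**Theorem 5.1.** *Let $0<\epsilon\le\epsilon_0$, and let $\ell$ be an $\epsilon$-heterogeneous, nearly unbiased loss with batch size $n$. Then $n>\epsilon^{-1/3}/30$, and*

$$\log T_\epsilon(\ell)\ \ge\ \kappa\left(\log_+^3\frac1{n\epsilon^2}+\frac1{\sqrt{n\epsilon}}\right)-C .$$

In particular, no pure loss of any finite batch size ranks all accuracy gaps correctly.

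The bound on $n$ and the second term have a common cause. In the task with $p=1/3$, lines of slightly improved accuracy meet the non-informative line just outside the set of valid tables. A polynomial that nearly vanishes on the latter line must therefore grow geometrically with each gain of $\epsilon$.

The first term comes from an almost balanced task. There, many functions must nearly agree on the positive axis while nearly vanishing at different points of the negative axis.

### 5.2. Upper Bound

**Theorem 5.2.** *Let $0<\epsilon\le\epsilon_0$. For two classes and two-valued representations, every $n\ge20\epsilon^{-1/3}$ satisfies*

$$\log T(n,\epsilon)\le C\left(1+\frac1{\sqrt{n\epsilon}}\right)\log^3\frac1\epsilon ,$$

*and every $n\ge144\epsilon^{-2}$ satisfies $T(n,\epsilon)\le2$. Both bounds are achieved by pure losses that depend only on $(\mathbf K,\boldsymbol Y\boldsymbol Y^T)$.*

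Together the two theorems give Table 1.

*Table 1. Optimal batch complexity of pure losses in the binary setting, for $n=\lceil\epsilon^{-\alpha}\rceil$ with $\alpha$ fixed and $\epsilon\to0$.*

| Batch-size exponent | $T(n,\epsilon)$ |
|---|---|
| $\alpha<1/3$ | $\infty$ |
| $1/3<\alpha<1$ | $\exp\big(\epsilon^{-(1-\alpha)/2+o(1)}\big)$ |
| $1\le\alpha<2$ | $\exp\big(\Theta(\log^3(1/\epsilon))\big)$ |
| $\alpha>2$ | at most $2$ |

### 5.3. More Classes

The definitions extend to tasks with at most $k$ classes and representations with at most $k'$ values, with $\mathrm{acc}(h)=\sum_z\max_y\mathbb P(z,y)$.

**Corollary 5.3.** *Let $k,k'\ge2$, $A\ge1$ and $0<\epsilon\le\epsilon_0$. In this setting, a pure loss with $T_\epsilon(\ell)\le\epsilon^{-A}$ has batch size*

$$n\ge\epsilon^{-2}\exp\big(-C(A\log(1/\epsilon))^{1/3}\big).$$

*For $n\ge36kk'\epsilon^{-2}$, some pure loss has $T_\epsilon(\ell)\le2$.*

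The first statement follows by restricting the loss to two labels and two values and applying Theorem 5.1. The second is proved in Appendix A.3.

These results also limit analyses based on the exponential Orlicz norm. Since $\mathbb ED^2\le2\|D\|_{\psi_1}^2$, a deviation bound of size $\|D\|_{\psi_1}/\sqrt t$ can certify every $\epsilon$-comparison only if $t\ge T_\epsilon(\ell)/2$.

## 6. Methodology

For large batches, we apply the permutation correction to the empirical error. For smaller batches, we design the expected loss first. It equals $-F$, where

$$F(a,b,c)=(c^2-b^2)^m\,W(a,b,c)^2,\qquad m\text{ odd}. \tag{3}$$

The factor $c^2-b^2$ is proportional to the improvement in SED over a constant representation, and it supplies the ranking. The polynomial $W$ vanishes when $c=ab$, and it supplies purity. Thus $F$ contains the squared determinant of Kong (2020) as a factor.

The difficulty is that $W$ depends on $a$, which can disturb the ranking. We control this dependence in two ways. A Fejér kernel gives the optimal order of batch size. A Blaschke product with geometrically spaced zeros gives the rates in the middle rows of Table 1.

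## 7. Conclusion

For binary tasks and two-valued representations, a loss without random consistency can resolve accuracy gaps of order $n^{-3}$ and no smaller. With polynomial batch complexity, the limit is $n^{-1/2+o(1)}$. These limits apply to every replacement for PSED that is computed one batch at a time.

The results are asymptotic and concern the worst task, so they do not contradict the empirical gains reported for PSED. They measure the standard error of an averaged batch loss and do not constrain procedures that pool raw samples across batches. They are also specific to accuracy: the squared determinant ranks by balanced accuracy with four samples. A polylogarithmic gap in $\log T(n,\epsilon)$ remains for $n\ll1/\epsilon$ and for $n=\epsilon^{-2+o(1)}$.

## Appendix

## A. Proof

### A.1. Classical Tools

Let $E_\theta=\{x\in\mathbb C:|x-1|+|x+1|\le2\cosh\theta\}$. We use four classical facts. For the last two, see Trefethen (2013, Theorems 8.2 and 11.1).

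- **Markov's inequality.** A polynomial $f$ of degree at most $d$ satisfies $\max_I|f'|\le2d^2|I|^{-1}\max_I|f|$ on any interval $I$.
- **Bernstein's inequality.** If also $|f|\le M$ on $[-1,1]$, then $|f|\le Me^{d\theta}$ on $E_\theta$. In particular, $|f(5)|\le10^dM$.
- **Chebyshev truncation.** If $g$ is analytic near $E_\theta$ and $|g|\le M$ on it, then its Chebyshev partial sum of degree $\nu$ has error at most $2Me^{-\nu\theta}/(e^\theta-1)$ on $[-1,1]$.
- **Hermite's formula.** Let $\lambda_j$ be the Lagrange basis at distinct nodes $s_0,\dots,s_d$, and let $\omega(x)=\prod_j(x-s_j)$. If $f$ is entire and the circle $|\zeta|=R$ encloses $x$ and the nodes, then
$$f(x)-\sum_jf(s_j)\lambda_j(x)=\frac{\omega(x)}{2\pi\mathrm i}\oint_{|\zeta|=R}\frac{f(\zeta)\,d\zeta}{\omega(\zeta)(\zeta-x)}.$$

### A.2. Proof of Theorem 5.1

Fix a task from (2) and put $F(u,v)=\mathbb ED_{h_{u,v},h_{0,0}}$. This is a polynomial of total degree at most $n$, so it is defined for complex $u,v$. Note that $F(0,0)=0$. Let $\gamma$ be the maximum of $|F|$ over the non-informative $h_{u,v}$, and let $L=\max(1,\log T_\epsilon(\ell))$. We first give three lemmas.

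**Lemma A.1.** *Let $(u,v)$ and $(u',v')$ lie in $[0,p]\times[0,1-p]$.*

*(a) If $u'\ge v'$ and $u-v\ge u'-v'+\epsilon$, then $F(u,v)>F(u',v')$.*

*(b) If $u-v\ge j\epsilon$ for an integer $j\ge1$, then $F(u,v)>0$ and $F(u,v)\ge j\gamma$.*

*(c) If $u-v\ge\epsilon$ and all entries of $P_{u,v}$ are at least $\rho>0$, then for all complex $\tilde u,\tilde v$,*

$$|F(\tilde u,\tilde v)|\le F(u,v)\exp\left(\frac L2+\frac n\rho\big(|\tilde u-u|^2+|\tilde v-v|^2\big)\right).$$

*Proof.* Part (a) is heterogeneity. For (b), consider the chain $(0,0),(\epsilon,0),\dots,((j-1)\epsilon,0),(u,v)$. Each step is an $\epsilon$-pair, so it increases $F$ strictly and by at least $\gamma$.

For (c), let $\xi(\mathbf z,\mathbf y)=\ell(-\mathbf1,\mathbf y)-\ell(\mathbf z,\mathbf y)$, $P=P_{u,v}$ and $\tilde P=P_{\tilde u,\tilde v}$. Then $F(\tilde u,\tilde v)=\sum\xi\,\tilde P^{\otimes n}$, and $\mathbb E_P\xi^2\le e^LF(u,v)^2$. The entries of $\tilde P$ sum to one, so Cauchy–Schwarz gives

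$$|F(\tilde u,\tilde v)|^2\le\mathbb E_P\xi^2\Big(\sum_i\frac{|\tilde P_i|^2}{P_i}\Big)^n=\mathbb E_P\xi^2\Big(1+\sum_i\frac{|\tilde P_i-P_i|^2}{P_i}\Big)^n .$$

The last sum is at most $2(|\tilde u-u|^2+|\tilde v-v|^2)/\rho$. $\square$

**Lemma A.2.** *Let $d\ge1$ and $\delta>0$, and let $G$ be a real polynomial of total degree at most $d$. Suppose that on $[0,1]^2$:*

*(i) $|G(u,2u)|\le1$;*

*(ii) $G(u,v)\ge G(u',v')-1$ whenever $u'\ge v'$ and $u-v\ge u'-v'+\delta$;*

*(iii) $G(u,v)\ge10$ whenever $u-v\ge\delta$.*

*Then $\delta>1/(800d^3)$.*

*Proof.* Suppose not, and put $s_*=1/(100d^2)\ge8d\delta$. Let $f$ have degree at most $d$, with $|f|\le M$ on $[0,1/2]$. Iterating Markov's inequality gives $|f^{(j)}(0)|\le(4d^2)^jM$. By Taylor's formula,

$$|f(-t)-f(0)|\le(e^{0.08}-1)M\le M/10\qquad(0\le t\le2s_*). \tag{4}$$

For $s\in[\delta,s_*]$, let $M_-(s)$ and $M_+(s)$ be the minimum and maximum of $G(v+s,v)$ over $v\in[0,1/2]$. Both are at least $10$.

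Applying (4) to $u\mapsto G(u,2u)$ gives $|G(-s,-2s)|\le1.1$. The line $v\mapsto(v+s,v)$ passes through this same point at $v=-2s$. A second application of (4) therefore gives

$$M_-(s)\le G(s,0)\le1.1+M_+(s)/10\le0.21\,M_+(s).$$

By (ii), $M_-(s')\ge0.9\,M_+(s)$ whenever $s+\delta\le s'\le s_*$. Hence $M_+(s+\delta)\ge4M_+(s)$ whenever $s+\delta\le s_*$.

For $s\in[s_*/4,s_*/2]$ we have $s\ge\delta$ and $s+2d\delta\le s_*-\delta$. Thus

$$G(s_*,0)\ge0.9\,M_+(s+2d\delta)\ge0.9\cdot16^d\,G(s,0)>0 .$$

The affine map from $[s_*/4,s_*/2]$ onto $[-1,1]$ sends $s_*$ to $5$. So Bernstein's inequality gives $G(s_*,0)\le10^d\max_{[s_*/4,s_*/2]}G(s,0)$, a contradiction. $\square$

**Lemma A.3.** *For $\beta>0$, every finite matrix $H_{ij}=\operatorname{sech}((i-j)\beta/2)$ is positive definite and has condition number at most $e^{\pi^2/\beta}$.*

*Proof.* The eigenvalues of a symmetric Toeplitz matrix lie between the extreme values of its symbol. By Poisson summation, the symbol is

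$$\sum_{j\in\mathbb Z}\operatorname{sech}(j\beta/2)e^{\mathrm ij\theta}=\frac{2\pi}\beta\sum_{l\in\mathbb Z}\operatorname{sech}\frac{\pi(\theta+2\pi l)}\beta>0 .$$

Since $|\operatorname{sech}'|\le\operatorname{sech}$, its logarithm is $(\pi/\beta)$-Lipschitz. This logarithm is also $2\pi$-periodic, so it varies by at most $\pi^2/\beta$. $\square$

**Step 1: The batch size.**

Take $p=1/3$, so that the non-informative line is $v=2u$. Let $\mu=F(10\epsilon,0)$, which is positive and at least $10\gamma$. By Lemma A.1(a), the polynomial $G(u,v)=10F(u/3,v/3)/\mu$ satisfies Lemma A.2 with $d=n$ and $\delta=33\epsilon$. Therefore $n^3\epsilon>1/26400>30^{-3}$.

From now on we may assume $L<\infty$.

**Step 2: The bound $L\ge\kappa(n\epsilon)^{-1/2}$.**

Keep $p=1/3$ and put $\rho=L/(12n)$. If $L\ge n$, Step 1 gives the claim. If $\rho<20\epsilon$, then $n\epsilon>1/240$, and the claim follows from $L\ge1$. So assume $20\epsilon\le\rho\le1/12$.

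Let $\mu=F(\rho+20\epsilon,\rho)$, which is positive and at least $20\gamma$. All entries of the table at this point are at least $\rho$. For complex $|u|,|v|\le\rho$, Lemma A.1(c) gives

$$|F(u,v)|\le\mu e^{L/2+13n\rho}\le\mu e^{2L}.$$

For $(u,v)\in[0,\rho/e]^2$, apply Cauchy's estimate to $t\mapsto F(tu,tv)$ on $|t|=e$. It bounds the homogeneous part of degree $j$ by $\mu e^{2L-j}$. Let $d=\lceil2L\rceil+4\le7L$. The truncation $F_d$ of $F$ to total degree $d$ then satisfies $|F-F_d|\le\mu/40$ on this square.

Put $G(u,v)=12F_d(\rho u/e,\rho v/e)/\mu$ and $\delta=21e\epsilon/\rho$. We check the conditions of Lemma A.2.

- Condition (i) holds because $12(1/20+1/40)\le1$.
- Condition (ii) holds by Lemma A.1(a), because $24/40\le1$.
- Condition (iii) holds because $F>\mu$ wherever $u-v\ge21\epsilon$, and $12\cdot39/40\ge10$.

Thus $252e\,n\epsilon/L>1/(800(7L)^3)$, which proves the claim.

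**Step 3: The cubic logarithm.**

Let $N=(n\epsilon^2)^{-1/10}$, so that $\epsilon\le N^{-5}$. We show that $L\ge(\log N)^3/100$ once $N$ exceeds an absolute constant. We may assume $L\le(\log N)^3$.

Take $\tau=8\epsilon N^2\le8N^{-3}$ and $p=(1-\tau)/2$. For $q\in[1/(8N),1/4]$, define

$$f_q(s)=F\Big(\frac{q+s}2,\frac{q-s}2\Big).$$

For real $|s|\le\tau$, the corresponding table has all entries at least $1/(32N)$. It is non-informative at $s=-\tau q$, so

$$|f_q(-\tau q)|\le\gamma. \tag{5}$$

Let $M_-(s)$ and $M_+(s)$ be the minimum and maximum of $f_q(s)$ over $q$. Put $\mu=M_+(\epsilon)>0$ and $R=\epsilon N^4\ge\tau$. Apply Lemma A.1(c) at the point $s=\epsilon$. Since $64nNR^2=64/N\le1$, we get

$$|f_q(s)|\le\mu e^{2L}\qquad(s\in\mathbb C,\ |s|\le R). \tag{6}$$

*Choice of nodes.* By Lemma A.1(a), $M_+(s)\le M_-(s+\epsilon)$ on $[\epsilon,\tau-\epsilon]$. With (6), the same lemma gives $\mu\le M_-\le\mu e^{2L}$ on $[2\epsilon,\tau]$. Therefore

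$$\int_{2\epsilon}^{\tau-\epsilon}\log\frac{M_+(s)}{M_-(s)}\,ds\le\int_{\tau-\epsilon}^\tau\log M_-(s)\,ds-\int_{2\epsilon}^{3\epsilon}\log M_-(s)\,ds\le2L\epsilon. \tag{7}$$

Let $d=\lceil2L/\log N\rceil$. For $t\in[1,2]$, consider the nodes

$$s_j=t\epsilon N^{1+j/d}\in[\epsilon N,2\epsilon N^2],\qquad j=0,\dots,d.$$

By (7), the average over $t$ of $\sum_j\log(M_+(s_j)/M_-(s_j))$ is at most $2L(d+1)/N=O((\log N)^5/N)$. Every term is nonnegative. With $\eta=N^{-1/2}$, we can therefore fix $t$ so that $g_j=M_-(s_j)$ satisfies

$$g_j\le f_q(s_j)\le(1+\eta)g_j\qquad\text{for all }j,q. \tag{8}$$

Moreover $g_j\ge\mu$, and Lemma A.1(b) gives $g_j\ge\lfloor N\rfloor\gamma\ge\gamma/\eta$.

*Interpolation.* For each $i$, let $q_i=s_i/\tau\in[1/(8N),1/4]$. Interpolate $f_{q_i}$ at the nodes and evaluate at $-s_i$. We have $|\omega(-s_i)|\le(4\epsilon N^2)^{d+1}$. The nodes and the point $-s_i$ are at distance at least $R/2$ from the circle of radius $R$. By Hermite's formula and (6), the interpolation error is at most

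$$2\mu e^{2L}(8/N^2)^{d+1}\le2\mu e^{2L}N^{-d-1}\le2\mu/N\le\eta\mu .$$

Combining this with (5) and (8),

$$\Big|\sum_jg_j\lambda_j(-s_i)\Big|\le\gamma+\eta\mu+\eta\sum_jg_j|\lambda_j(-s_i)|\le3\eta\sum_jg_j|\lambda_j(-s_i)|. \tag{9}$$

The last step uses $\sum_j|\lambda_j|\ge1$ and the lower bounds on $g_j$.

*Conditioning.* Define

$$w_j=\frac{g_j}{\sqrt{s_j}\,\omega'(s_j)}\ne0,\qquad H_{ij}=\frac{2\sqrt{s_is_j}}{s_i+s_j}=\operatorname{sech}\frac{(i-j)\log N}{2d}.$$

Then $g_j\lambda_j(-s_i)=-\omega(-s_i)H_{ij}w_j/(2\sqrt{s_i})$. So (9) says that $|Hw|\le3\eta H|w|$ entrywise. Taking Euclidean norms, the condition number of $H$ is at least $1/(3\eta)$. Lemma A.3 gives

$$\sqrt N/3\le\exp(\pi^2d/\log N).$$

For large $N$, this yields $d\ge(\log N)^2/30$. Hence $L\ge(d-1)(\log N)/2\ge(\log N)^3/100$.

Finally, $\log T_\epsilon(\ell)\ge L-1$. Averaging the bounds of Steps 2 and 3 proves the theorem, with bounded $N$ absorbed into $C$. $\square$

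### A.3. Proof of Theorem 5.2

We first give two lemmas that turn polynomials into losses.

**Lemma A.4.** *Let $F(a,b,c)$ be a polynomial that is even in each variable and vanishes when $c=ab$. Suppose that $F$ has an unbiased estimator that uses at most $n$ samples and is bounded by $\Gamma$. Then there is a pure loss of $(\mathbf K,\boldsymbol Y\boldsymbol Y^T)$ with batch size $n$, with $|\ell|\le\Gamma$ and $\mathbb E\ell=-F$.*

*Proof.* Average the negated estimator over all orderings of the $n$ samples and over the global sign changes of $\mathbf z$ and of $\mathbf y$. This preserves its mean and its bound. The result depends only on the two matrices, which determine $\mathbf z$ and $\mathbf y$ up to sign.

Its permutation mean depends only on the numbers of positive entries of $\mathbf z$ and of $\mathbf y$. This function has expectation zero whenever $Z$ and $Y$ are independent. Products of Bernstein basis polynomials are linearly independent, so the function is identically zero. $\square$

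A monomial of degree $j$ in $a,b,c$ has a $\pm1$-valued unbiased estimator from $j$ samples. Hence a polynomial of degree $j$ has one bounded by its *coefficient norm*, the sum of the absolute values of its coefficients. Extra samples give a better bound.

**Lemma A.5.** *Let $f$ be a real polynomial of degree at most $\nu\le r$, with $|f|\le1$ on $[-1,1]$. Then $f(a)$ has an unbiased estimator from $r$ samples that is bounded by $(r+1)e^{\nu^2/r}$.*

*Proof.* Write $f(2t-1)=\sum_jw_j\binom rjt^j(1-t)^{r-j}$. The estimator returns $w_j$ when $j$ samples have $Z=+1$. Clearly $|w_0|,|w_r|\le1$.

For $x\in[0,1]$, Jensen's inequality gives

$$\log\cosh\theta\ge x\theta-\mathrm{KL}\big(\tfrac{1+x}2\,\big\|\,\tfrac12\big)\ge x\theta-x^2.$$

Take $x=\nu/r$ and $\cosh\theta=|t|+|1-t|$. Bernstein's inequality then yields $|f(2t-1)|\le e^{\nu^2/r}(|t|+|1-t|)^r$ for complex $t$. Substituting $t=\zeta/(1+\zeta)$,

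$$\Big|\sum_jw_j\binom rj\zeta^j\Big|\le e^{\nu^2/r}(1+|\zeta|)^r .$$

For $0<j<r$, Cauchy's estimate on $|\zeta|=j/(r-j)$ gives $|w_j|\,\mathbb P(\mathrm{Bin}(r,j/r)=j)\le e^{\nu^2/r}$. This probability is at least $1/(r+1)$, because $j$ is a mode. $\square$

**Step 1: A sufficient condition.**

Let $\Lambda=\log(1/\epsilon)$. Let $F$ have the form (3), where $W$ is even in each variable and vanishes when $c=ab$. Consider an $\epsilon$-pair with moments $(a_1,b,c_1)$ and $(a_0,b,c_0)$, and let $F_1,F_0$ be the corresponding values of $F$. By evenness we may take $b,c_0,c_1\ge0$.

Write $t_i=1-b^2/c_i^2$ when $c_i>b$. By (1), $c_1\ge\max(b,c_0)+2\epsilon$. Hence

$$t_1\ge2\epsilon,\qquad c_1^2-b^2\ge\epsilon^2 .$$

If $c_0\le b$, then $F_0\le0$. If $c_0>b$, then $0<t_0\le t_1$ and $c_1^2-c_0^2\ge4\epsilon c_0^2$, so

$$\frac{c_1^2-b^2}{c_0^2-b^2}\ge1+\frac{4\epsilon}{t_0}. \tag{10}$$

In each of the next two steps we choose an integer $d$ and prove

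$$F_1\ge\epsilon^{2m+4d+2},\qquad\text{and}\qquad F_1\ge(1+\epsilon)F_0\ \text{ when }c_0>b. \tag{11}$$

These imply $F_1-F_0\ge\epsilon F_1/2$ in both cases. The loss from Lemma A.4 has $|D|\le2\Gamma$, so it is $\epsilon$-heterogeneous with

$$\log T_\epsilon(\ell)\le2\log\Gamma+C(m+d)\Lambda. \tag{12}$$

**Step 2: The range $20\epsilon^{-1/3}\le n\le\Lambda^3\epsilon^{-1/3}$.**

Let $d=\lceil(2.5/\epsilon)^{1/3}\rceil$ and $m=2d+1$. Define $\psi(x)=1-U_{d-1}(x)^2/d^2$, where $U_{d-1}(\cos\theta)=\sin(d\theta)/\sin\theta$. This even polynomial has degree $2d-2$ and vanishes at $1$. We claim

$$\Big(1+\frac{10}{d^2(1-x^2)}\Big)^{-1}\le\psi(x)\le1\qquad(|x|<1). \tag{13}$$

It suffices to take $x=\cos\theta$ with $0<\theta\le\pi/2$. If $\theta\le\pi/(2d)$, then

$$\psi(x)=\frac2{d^2}\sum_{0\le i,j<d}\sin^2((i-j)\theta)\ge\frac{4(d^2-1)\theta^2}{3\pi^2}\ge\frac{d^2\sin^2\theta}{10}.$$

Otherwise $d^2\sin^2\theta\ge2$ and $\psi(x)\ge1-1/(d^2\sin^2\theta)$. Both cases give (13).

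Take the polynomial $W=c^{2d}\psi(ab/c)$. Since $1-(a_1b/c_1)^2\ge t_1\ge2\epsilon$, inequality (13) gives $\psi(a_1b/c_1)\ge\epsilon$. This proves the first part of (11). When $c_0>b$, inequalities (10) and (13) give

$$F_1\ge\Big(1+\frac{4\epsilon}{t_0}\Big)^{2d+1}\Big(1+\frac{10}{d^2t_0}\Big)^{-2}F_0\ge(1+4\epsilon)F_0 .$$

The last step uses Bernoulli's inequality and $4d\epsilon\ge10/d^2$.

The degree of $F$ is at most $12d+2\le20\epsilon^{-1/3}$. The Chebyshev recurrence bounds the coefficient norm of $U_{d-1}$ by $3^d$, so we can take $\log\Gamma=O(d)$. By (12), $\log T(n,\epsilon)\le C\epsilon^{-1/3}\Lambda$. This is at most $C\Lambda^3(n\epsilon)^{-1/2}$ in the present range.

**Step 3: The range $n\ge\Lambda^3\epsilon^{-1/3}$.**

Lemma A.4 allows the estimator to use fewer than $n$ samples, so we may assume $n\le1/\epsilon$. Put $S=(n\epsilon)^{-1/2}$. Then $1\le S\le n\Lambda^{-9/2}$. Choose an integer $I$ such that $\sigma=2^{-I}$ lies in $[\Lambda\epsilon S,2\Lambda\epsilon S)$. In particular, $\epsilon\le\sigma\le1/2$.

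*A Blaschke product.* Let $x_1,\dots,x_d$ list each number $1-2^{-i}$, $0\le i\le I$, exactly $\lceil2\log_2(1/\epsilon)\rceil$ times. Thus $d=O(\Lambda^2)$. Define

$$\phi_j(t)=\frac{t-x_j}{1-x_jt},\qquad\Phi=\prod_j\phi_j,\qquad e_j(t)=\frac{\sqrt{1-x_j^2}}{1-x_jt}\prod_{i<j}\phi_i(t).$$

On $[0,1]$ we have $|\phi_j|\le1$ and $|e_j|\le1/\sigma$. We also have $|\Phi(t)|\le t$, because $0$ is one of the $x_j$.

For $0\le t\le1-\sigma$, some $x_j$ satisfies $(1-t)/2\le1-x_j\le1-t$. For this zero, $|\phi_j(t)|\le(x_j-t)/(1-t)\le1/2$. By its multiplicity, $|\Phi(t)|\le\epsilon^2$ on $[0,1-\sigma]$.

Telescoping the identities

$$1-\phi_j(A)\phi_j(B)=\frac{(1-x_j^2)(1-AB)}{(1-x_jA)(1-x_jB)}$$

gives the classical Takenaka–Malmquist identity

$$1-\Phi(A)\Phi(B)=(1-AB)\sum_je_j(A)e_j(B). \tag{14}$$

*Polynomial approximation.* For complex $t$ with $|t|^2\le1+\sigma$, we have $|1-x_jt|\ge(1-x_j)/2$ and

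$$|t-x_j|^2-|1-x_jt|^2=(|t|^2-1)(1-x_j^2)\le2(1-x_j)^2 .$$

Hence $|\phi_j(t)|\le3$ and $|e_j(t)|\le3^d/\sigma$.

Let $\theta=\sqrt\sigma/2$. Every $a\in E_\theta$ satisfies $|a|^4\le\cosh^4\theta\le1+\sigma$. Chebyshev truncation therefore gives even real polynomials $f_j$, of degree at most $\nu=O(\Lambda^2/\sqrt\sigma)$, with

$$|f_j(a)-e_j(a^2)|\le\epsilon^2\sigma/d\qquad(|a|\le1). \tag{15}$$

*The ranking.* Let $m$ be the least odd integer with $m\ge3\Lambda\sigma/\epsilon$, so that $m=O(\Lambda^2S)$. Define

$$W=(c^2-a^2b^2)\sum_jf_j(a)\sqrt{1-x_j^2}\,\prod_{i<j}(b^2-x_ic^2)\prod_{i>j}(c^2-x_ib^2).$$

For $c>b\ge0$ and $B=b^2/c^2$, this equals $\Psi\prod_j(c^2-x_jb^2)$, where

$$\Psi=(1-a^2B)\sum_jf_j(a)e_j(B).$$

By (14) and (15), $\Psi$ is within $\epsilon^2$ of $1-\Phi(a^2)\Phi(B)$. Consequently,

$$|\Psi|\le3,\qquad\Psi\ge1-B-\epsilon^2,\qquad|\Psi-1|\le2\epsilon^2\ \text{ if }1-B\ge\sigma .$$

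For the better representation, $\Psi\ge t_1-\epsilon^2\ge\epsilon$, and each factor $c_1^2-x_jb^2$ is at least $\epsilon^2$. This proves the first part of (11).

Now let $c_0>b$. The product $\prod_j(c^2-x_jb^2)$ is positive and increasing for $c>b$. If $t_0\ge\sigma$, then (10) gives

$$F_1\ge(1+4\epsilon)\Big(\frac{1-2\epsilon^2}{1+2\epsilon^2}\Big)^2F_0\ge(1+\epsilon)F_0 .$$

If $t_0<\sigma$, then $(1+4\epsilon/t_0)^m\ge e^{m\epsilon/\sigma}\ge\epsilon^{-3}$. Thus $F_1\ge\epsilon^{-3}(\epsilon/3)^2F_0\ge(1+\epsilon)F_0$. This completes (11).

*The estimator.* Expand $F=\sum_{i,j}f_i(a)f_j(a)p_{ij}(a,b,c)$. Each $p_{ij}$ has degree at most $2m+4d+4$ and coefficient norm at most $2^{m+2d}$. Also $|f_j|\le2/\sigma$ on $[-1,1]$.

We have $\nu^2/n=O(\Lambda^3S)$, $m+d=O(\Lambda^2S)$ and $S\le n\Lambda^{-9/2}$. So for small $\epsilon$, both $\nu$ and $2m+4d+4$ are at most $r=\lfloor n/3\rfloor$. Estimate the three factors of each term on three disjoint groups of $r$ samples, using Lemma A.5 for the first two. The resulting unbiased estimator of $F$ is bounded by

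$$\Gamma=d^2\,2^{m+2d}\Big(\frac{2(r+1)e^{\nu^2/r}}\sigma\Big)^2=\exp\big(O(\Lambda^3S)\big).$$

Now (12) gives $\log T(n,\epsilon)\le C\Lambda^3S$.

**Step 4: Large batches.**

We treat $k$ classes and $k'$ representation values. Let $\hat A(\mathbf z,\mathbf y)=\sum_z\max_y\hat P(z,y)$, where $\hat P$ is the empirical table, and set

$$\ell(\mathbf z,\mathbf y)=\mathbb E_\pi\hat A(\mathbf z,\pi\mathbf y)-\hat A(\mathbf z,\mathbf y).$$

This loss is pure and depends only on $(\mathbf K,\boldsymbol Y\boldsymbol Y^T)$.

Put $\delta=\sqrt{kk'/n}$. Accuracy is $1$-Lipschitz in the $\ell_1$ norm of the table, and the variances of the entries of $\hat P$ sum to at most $1/n$. Hence $\|\hat A-\mathrm{acc}(h)\|_{L^2}\le\delta$.

Under a random permutation, the cell counts are hypergeometric, so their variances are at most their means. The mean table is the product of the empirical marginals. Its accuracy is $\max_y\hat P(y)$, the least possible for these labels. The same Lipschitz argument gives

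$$0\le\mathbb E_\pi\hat A(\mathbf z,\pi\mathbf y)-\max_y\hat P(y)\le\delta .$$

For a pair with accuracy gap $g\ge\epsilon$, it follows that $\|D-g\|_{L^2}\le3\delta$. If $n\ge36kk'\epsilon^{-2}$, then $3\delta\le g/2$. So $\mathbb ED\ge g/2$ and $\operatorname{Var}D\le g^2/4$, which gives $T_\epsilon(\ell)\le2$. This proves the second statement of Corollary 5.3, and the case $k=k'=2$ completes Theorem 5.2. $\square$
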